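# Closedness of the characteristic cone for convex quadratic multiobjective programs under data uncertainty: exact criteria and complexity dichotomies

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we ask when one can verify that the characteristic cone of a robust convex quadratic program is closed. This is the qualification under which robust weak Pareto solutions are characterized by linear matrix inequalities. We work with compact, strictly feasible spectrahedral uncertainty sets and attach to each a number, its defect. Polytopes, ellipsoids, spectraplexes and their products have defect zero. For them, closedness is equivalent to a dimension formula, which takes $2n$ semidefinite feasibility tests in $n$ variables. We then add one arbitrary fixed rational spectrahedron to these sets and prove two dichotomies. With certain Hessians, deciding closedness is polynomial-time equivalent to semidefinite feasibility if the defect is finite, and coNP-hard otherwise. With uncertain Hessians, it is equivalent to semidefinite feasibility if the defect is zero, and complete for the universal theory of the reals otherwise. These two hardness results use coefficients from a number field that depends on the added set. With rational data, coNP-hardness already occurs for certain linear constraints together with one linear constraint over the $3\times3$ correlation matrices.

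**Keywords** Robust multiobjective optimization · Constraint qualification · Closed cone · Spectrahedron · Computational complexity

**Mathematics Subject Classification** 90C29 · 90C46 · 90C22 · 90C60 · 52A20

## 1 Introduction

A robust multiobjective program must satisfy its constraints in every scenario, so it usually has infinitely many constraints. Multiplier rules for such programs need a constraint qualification. Jeyakumar and Li (2010) showed that closedness of the *characteristic cone* is the weakest qualification that gives strong duality in robust convex programming. Chuong et al. (2022) used it in place of the Slater condition of Chuong (2018). They obtained linear matrix inequality (LMI) conditions for robust weak Pareto solutions of convex quadratic problems with spectrahedral uncertainty.

The purpose of such results is to make optimality verifiable, so one would like to verify their hypothesis as well. Chuong et al. (2022, Remark 3.2) list two cases in which the cone is closed: the Slater condition, and linear constraints with polytopal uncertainty. They give no test for other systems, which are the ones for which the weaker hypothesis matters.

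The question belongs to a classical topic, the closedness of linear images of closed convex cones. Pataki (2007) characterized it for duals of *nice* cones, a class going back to Borwein and Wolkowicz (1981). Pataki (2017) deduced that closedness of a linear image of the positive semidefinite cone is in NP ∩ coNP in the real number model, and Jiang and Sturmfels (2021) studied the geometry of the bad maps. Liu and Pataki (2018) gave an exact criterion for general cones through facial reduction. Netzer (2010) constructed non-closed projections of spectrahedra. For differentiable convex systems without uncertainty, Li (1997) related Abadie's qualification to error bounds. We know of no result on the complexity of closedness for images of general spectrahedral cones, or for characteristic cones.

We show that the answer is governed by one invariant of the uncertainty set $\Theta$, its *defect* $\operatorname{def}\Theta$. It counts the extreme rays that a cone generated by an affine image of $\Theta$ can miss. Call polytopes, ellipsoids, spectraplexes and their products *standard*. Fix a compact, strictly feasible rational spectrahedron $\Theta$, and consider feasible systems in which every uncertainty set is standard or equal to $\Theta$. Theorems 4.1 and 5.1 give the following complexity of deciding closedness.

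| | $\operatorname{def}\Theta=0$ | $0<\operatorname{def}\Theta<\infty$ | $\operatorname{def}\Theta=\infty$ |
|---|---|---|---|
| example | disc | half-disc | $3\times3$ correlation matrices |
| certain Hessians | SDF | SDF | coNP-hard |
| uncertain Hessians | SDF | $\forall\mathbb R$-complete | $\forall\mathbb R$-complete |

Here SDF means equivalence to exact semidefinite feasibility under polynomial-time Turing reductions. The hardness entries allow data from a number field depending on $\Theta$. Certain Hessians are the model of Chuong et al. (2022). No hard entry reduces to SDF unless $\mathrm{coNP}\subseteq\exists\mathbb R$.

We also treat the case in which the spectrahedron is part of the input. Closedness is then $\forall\mathbb R$-complete for a single linear constraint with rational data (Theorem 5.6). So Pataki's short certificates of closedness do not extend to slices of the semidefinite cone unless $\forall\mathbb R=\exists\mathbb R$.

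Some ingredients are known. For linear constraints and defect zero, our dimension formula is in substance the criterion of Pataki (2007). Hardness of *containment* for spectrahedra and their projections is treated by Kellner et al. (2013) and Kellner (2015); our link from containment to closedness is Lemma 5.2. Lemma 5.3 adapts constructions of Pardalos and Vavasis (1991) and Matsui (1996). Doing arithmetic inside semidefinite programs is an idea of Tarasov and Vyalyi (2008).

Section 2 sets up the problem. Section 3 characterizes closedness, and Sect. 4 turns the characterization into a procedure. Section 5 contains the hardness results, and Sect. 6 concludes. The Appendix proves a lemma on exact computation with LMIs.

## 2 Preliminaries and the closedness problem

We write cl, int, ri, aff and conv for closure, interior, relative interior, affine hull and convex hull. The set of nonnegative combinations of $X$ is $\operatorname{cone}X$, and $D^*$ is the dual of a cone $D$. A closed convex cone is *pointed* if it contains no line. It is then generated by its extreme rays, and its dual has interior points. If $X$ is compact and convex and $0\notin X$, then $\operatorname{cone}X$ is closed. A *spectraplex* is a set $\{X\succeq0\mid \operatorname{Tr}X=1\}$.

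We consider the robust multiobjective problem

$$\min_{x\in\mathbb R^n}\{(F_1(x),\dots,F_p(x))\mid g_l(x,v)\le0,\ \forall v\in\Theta_l,\ l=1,\dots,k\},\tag{RP}$$

where $F_r(x):=\max_{u\in\Omega_r}f_r(x,u)$ is as in Chuong et al. (2022), and

$$\Theta_l:=\Big\{v\in\mathbb R^{s_l}\ \Big|\ B^l_0+\sum_{j=1}^{s_l}v_jB^l_j\succeq0\Big\},\qquad g_l(x,v):=g^l_0(x)+\sum_{j=1}^{s_l}v_jg^l_j(x).$$

We assume throughout that:

- each $\Theta_l$ is compact, and its pencil is positive definite somewhere;
- the $g^l_j$ are polynomials of degree at most two, and $g_l(\cdot,v)$ is convex for $v\in\Theta_l$;
- the feasible set $C$ of (RP) is nonempty.

The *Hessians are certain* if $g^l_j$ is affine for all $j\ge1$. A constraint is *certain* if it does not depend on $v$.

The characteristic cone $K$ is generated by $(0,1)$ and the epigraphs of the conjugates $g_l^*(\cdot,v)$, $v\in\Theta_l$. Identify $(w,r)$ with the affine function $w^Tx-r$. The sum rule for conjugates and the convexity of $\Theta_l$ give

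$$K=\Big\{h\text{ affine}\ \Big|\ h\le\sum_l\lambda_lg_l(\cdot,v^l)\text{ on }\mathbb R^n\text{ for some }\lambda_l\ge0,\ v^l\in\Theta_l\Big\}.\tag{2.1}$$

It is known (Jeyakumar, 2003; Jeyakumar and Li, 2010) that

$$\operatorname{cl}K=\{h\text{ affine}\mid h\le0\text{ on }C\}.\tag{2.2}$$

The cone $K$ is closed under the Slater condition, and also for certain linear constraints. If all constraints are homogeneous and linear in $x$, then $K$ is closed exactly when the cone generated by their coefficient vectors is closed.

Let the Hessians be certain and let $K$ be closed. Chuong et al. (2022, Theorem 3.1) proved that each robust weak Pareto solution $\bar x$ admits $\alpha\in\mathbb R^p_+\setminus\{0\}$, $u^r\in\Omega_r$, $\lambda_l\ge0$ and $v^l\in\Theta_l$ with

$$\sum_r\alpha_rf_r(x,u^r)+\sum_l\lambda_lg_l(x,v^l)\ge\sum_r\alpha_rF_r(\bar x)\quad\text{for all }x\in\mathbb R^n.\tag{2.3}$$

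Their LMI conditions are a reformulation of (2.3). We say that *the multiplier rule holds at* $\bar x\in C$ if (2.3) is solvable for all objectives that make $\bar x$ a robust weak Pareto solution.

An *LMI system* may contain auxiliary variables and linear equations. It may also contain strict scalar inequalities, because $t>0$ means that $\left(\begin{smallmatrix}t&1\\1&r\end{smallmatrix}\right)\succeq0$ for some $r$.

Both $C$ and $K$ are described by LMI systems. Let $G^l_j$ and $H$ be the symmetric matrices of $g^l_j$ and $h$ as forms in $(1,x)$. By convexity and semidefinite duality, $x\in C$ if and only if there are $W$ and $Z_l\succeq0$ such that, for all $l$ and all $j\ge1$,

$$Y:=\begin{pmatrix}1&x^T\\x&W\end{pmatrix}\succeq0,\quad \operatorname{Tr}(G^l_0Y)+\operatorname{Tr}(B^l_0Z_l)\le0,\quad \operatorname{Tr}(G^l_jY)+\operatorname{Tr}(B^l_jZ_l)=0.\tag{2.4}$$

By compactness, $\widehat\Theta_l:=\operatorname{cone}(\{1\}\times\Theta_l)=\{\omega\mid\omega_0\ge0,\ \sum_j\omega_jB^l_j\succeq0\}$. Hence $h\in K$ if and only if

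$$\sum_{l,j}\omega^l_jG^l_j\succeq H\quad\text{for some }\omega^l\in\widehat\Theta_l.\tag{2.5}$$

**Lemma 2.1** *Let $X$ be a nonempty convex subset of a finite-dimensional affine space $E$, and let $h$ be affine on $E$.*

(i) *If $f:E\to\mathbb R$ is convex and $h\le f$ on $X$, then $h=h_1+h_2$ with affine functions satisfying $h_1\le f$ on $E$ and $h_2\le0$ on $X$.*

(ii) *Let $\mathcal B$ be a nonempty compact convex set of convex quadratic functions on $E$, all negative at one point of $X$. If $h\le0$ on $\{x\in X\mid f(x)\le0\ \forall f\in\mathcal B\}$, then $h\le\lambda f$ on $X$ for some $\lambda\ge0$ and $f\in\mathcal B$.*

*Proof* (i) Separating the epigraph of $f-h$ from $X\times(-\infty,0)$ gives an affine $a\le f-h$ with $a\ge0$ on $X$. Take $h_1=h+a$ and $h_2=-a$.

(ii) Lagrange duality (Rockafellar, 1970, Theorem 28.2) gives $\lambda\ge0$ with $h\le\lambda\max_{f\in\mathcal B}f$ on $X$. Now apply the minimax theorem (Sion, 1958). □

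SDF denotes the problem of deciding whether a rational LMI system is feasible. The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to deciding existential sentences over the reals. Their complements form $\forall\mathbb R$, which contains coNP.

We use the theorem of the alternative of Ramana (1997). From any LMI system one can write down, in polynomial time, a second one that is feasible exactly when the first is infeasible; its coefficients are affine in those of the first. Consequently, every problem solvable in polynomial time with an SDF oracle lies in $\exists\mathbb R\cap\forall\mathbb R$. Standard facts on semialgebraic sets are taken from Basu et al. (2006).

**Definition 2.2** (*Missing rays and defect*) Let $D\ni0$ be a convex cone with pointed closure. A *missing ray* of $D$ is an extreme ray of $\operatorname{cl}D$ that is not contained in $D$. For a compact convex set $\Theta$, the *defect* $\operatorname{def}\Theta$ is the supremum of the number of missing rays of $\operatorname{cone}T(\Theta)$. The supremum runs over all affine maps $T$ for which this cone has pointed closure.

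Note that $\operatorname{cl}D$ is generated by $D$ and its missing rays.

**Definition 2.3** (*Closedness problems*) Fix a spectrahedron $\Theta$ as above with a rational pencil, and a real number field $\mathbb F$. An instance of $\mathrm{CL}^+(\Theta,\mathbb F)$ is a constraint system with data in $\mathbb F$ that satisfies our assumptions, and whose uncertainty sets are standard or equal to $\Theta$. The question is whether $K$ is closed. The problem $\mathrm{CL}(\Theta,\mathbb F)$ is the restriction to certain Hessians.

## 3 Characterizations of closedness

Put $A:=\operatorname{aff}C$, and let $C^\perp$ be the space of affine functions that vanish on $C$. In the space of quadratic functions on $A$, define

$$D_l:=\operatorname{cone}\{g_l(\cdot,v)|_A\mid v\in\Theta_l\}.$$

By (2.2), $K\cap(-K)\subseteq C^\perp$, and $\dim C^\perp=n-\dim C$. So the inclusion $C^\perp\subseteq K$ is equivalent to the *dimension formula*

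$$\dim C+\dim\big(K\cap(-K)\big)=n.\tag{3.1}$$

**Theorem 3.1** *Each $\operatorname{cl}D_l$ is pointed, and the following assertions hold.*

(i) **(Necessity)** *If $K$ is closed, then (3.1) holds.*

(ii) **(Defect zero)** *If every $\Theta_l$ has defect zero, then $K$ is closed if and only if (3.1) holds.*

(iii) **(Certain Hessians)** *If the Hessians are certain, then the missing rays of each $D_l$ consist of affine functions. In this case $K$ is closed if and only if (3.1) holds and $K$ contains the affine extensions of all these functions.*

*Proof* Fix $\hat x\in\operatorname{ri}C$. Every $f\in\operatorname{cl}D_l$ is a convex quadratic that is nonpositive on $C$. If $f(\hat x)=0$, then $f$ attains its maximum over $C$ at a relative interior point. It then vanishes on $C$, and hence on $A$. Thus $f(\hat x)<0$ for all nonzero $f\in\operatorname{cl}D_l$. It follows that $\operatorname{cl}D_l$ is pointed and is generated by the compact set $\mathcal B_l:=\{f\in\operatorname{cl}D_l\mid f(\hat x)=-1\}$.

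Let $\mathcal B:=\operatorname{conv}\bigcup_l\mathcal B_l$. Then $C=\{x\in A\mid f(x)\le0\ \forall f\in\mathcal B\}$. By (2.2) and Lemma 2.1(ii),

$$\operatorname{cl}K=\{h\mid h\le f\text{ on }A\text{ for some }f\in\operatorname{cl}D_1+\dots+\operatorname{cl}D_k\}.\tag{3.2}$$

If $\mathcal B$ is empty, then $C=A$ and (3.2) is immediate.

We claim that (3.1) implies

$$K=\{h\mid h\le f\text{ on }A\text{ for some }f\in D_1+\dots+D_k\}.\tag{3.3}$$

The inclusion "$\subseteq$" follows from (2.1). Conversely, let $h\le\sum_l\lambda_lg_l(\cdot,v^l)$ on $A$. Lemma 2.1(i) gives $h=h_1+h_2$ with $h_1\in K$ and $h_2\le0$ on $A$. So $h_2$ is a nonpositive constant plus an element of $C^\perp$, and it belongs to $K$. This proves (3.3).

(i) By (2.2), $C^\perp\subseteq\operatorname{cl}K=K$.

(ii) Each $D_l$ is generated by an affine image of $\Theta_l$ and has pointed closure, so it is closed. Under (3.1), the sets in (3.2) and (3.3) therefore coincide.

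(iii) If no $g_l(\cdot,v)$ with $v\in\Theta_l$ vanishes on $A$, then $D_l$ is closed. If $g_l(\cdot,\bar v)$ vanishes on $A$, then every $g_l(\cdot,v)$ agrees on $A$ with the affine function $g_l(\cdot,v)-g_l(\cdot,\bar v)$. This proves the first statement.

Affine extensions of functions on missing rays are nonpositive on $C$, so the conditions are necessary. Conversely, assume them, and let $h\in\operatorname{cl}K$. By (3.2), $h\le f+a$ on $A$, where $f\in\sum_lD_l$ and $a$ is a sum of such extensions. Then $a\in K$ by assumption, and $h-a\in K$ by (3.3). Hence $h\in K$. □

**Proposition 3.2** (Defects of uncertainty sets)

(i) *Let $\Theta$ be a rational spectrahedron. If $\operatorname{def}\Theta\ge1$, then some map $T$ as in Definition 2.2 has algebraic coefficients and produces a missing ray. If $\operatorname{def}\Theta=\infty$, it can be chosen to produce infinitely many.*

(ii) *Standard sets have defect zero.*

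(iii) *Planar sets have defect at most two, and a half-disc has positive defect. A compact intersection of finitely many ellipsoids and half-spaces with nonempty interior has finite defect.*

(iv) *The set $\mathcal E$ of off-diagonal entries $(v_1,v_2,v_3)$ of $3\times3$ correlation matrices has infinite defect.*

*Proof* Write $D=\operatorname{cone}T(\Theta)$ with $\Theta\subset\mathbb R^s$. Only maps with $0\in T(\Theta)$ can produce missing rays.

(i) We may assume that $T$ maps into $\mathbb R^{s+1}$. The pairs $(T,\gamma)$ in which $\gamma$ is a unit vector on a missing ray form a semialgebraic set. Its finite fibres have bounded size, so an infinite defect is attained by a single $T$. The required maps form a nonempty semialgebraic set defined over $\mathbb Q$, and such a set has an algebraic point.

(ii) For a polytope, $D$ is polyhedral. For an ellipsoid, $\operatorname{cl}D$ is a subspace or a half-space of its span. If it is pointed, then $\dim D\le1$ and $D$ is closed.

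For a spectraplex, extend $T$ linearly, take $x_0\in\operatorname{int}D^*$, and put $Y:=T^*x_0$. For each $x$ we have $Y\pm tT^*x\succeq0$ for small $t$. So the range of $T^*x$ lies in the range of $Y$. With $P$ the orthogonal projector onto the latter, $T(X)=T(PXP)$. Thus $D$ is generated by the compact convex set $\{T(X)\mid X=PXP\succeq0,\ \operatorname{Tr}(XY)=1\}$, which does not contain $0$.

For a product, write $T(v^1,v^2)=T_1(v^1)+T_2(v^2)$ with $0\in T_i(\Theta_i)$. Then $D=\operatorname{cone}T_1(\Theta_1)+\operatorname{cone}T_2(\Theta_2)$. Both summands are closed and lie in one pointed closed cone, so their sum is closed.

(iii) If $s\le2$ and $0\in T(\Theta)$, then $\dim D\le2$. At a corner of a half-disc, the feasible directions form a quadrant with one side missing. For the last class, let $T(\bar v)=0$. The tangent cone of $\Theta$ at $\bar v$ is polyhedral, and hence so is $\operatorname{cl}D$. The bound on finite fibres in (i), which holds for every semialgebraic $\Theta$, now applies.

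(iv) Take $T(v)=(1-v_1,1-v_2,1-v_3)$. A correlation matrix is the Gram matrix of three unit vectors. So $D$ consists of the triples of squared distances between three points on a sphere of arbitrary radius. Three points lie on a sphere unless they are distinct and collinear. Hence $\operatorname{cl}D$ consists of all triples of squared distances.

Passing to the Gram matrix of two edge vectors is a rational linear isomorphism of $\operatorname{cl}D$ onto the cone of positive semidefinite $2\times2$ matrices. Its extreme rays correspond to collinear triples. All of them are missing, except the three for which two points coincide. □

**Corollary 3.3** (Exact scope of the multiplier rule) *Let the Hessians be certain and let every $\Theta_l$ have defect zero. The following statements are equivalent:*

(a) *$K$ is closed.*

(b) *The multiplier rule holds at every point of $C$.*

(c) *The multiplier rule holds at some point of $C$.*

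(d) *Formula (3.1) holds.*

*Proof* The implication (a) ⇒ (b) is the theorem of Chuong et al. (2022), and (b) ⇒ (c) is trivial. For (c) ⇒ (d), take $h\in C^\perp$ and let all objectives equal $-h$. Every feasible point is then a Pareto solution, and (2.3) shows that $h\in K$. Finally, (d) ⇒ (a) is Theorem 3.1(ii). □

**Example 3.4** Consider the constraint $v_1x_1+(v_2+1)x_2\le0$. Over the unit disc, this is the constraint of Example 3.3 in Chuong et al. (2022). Here $\dim C=1$ and $K\cap(-K)=\{0\}$, so (3.1) fails. After adding the certain constraints $\pm x_1\le0$, formula (3.1) holds. So $K$ becomes closed, although there is no Slater point.

Over the half-disc with $v_1\ge0$, the constraint alone gives $C=-\mathbb R^2_+$. Formula (3.1) holds, but the function $x_1$ spans a missing ray and is not in $K$. Thus the hypothesis of Theorem 3.1(ii) cannot be dropped.

## 4 Verifying closedness via semidefinite programming

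**Theorem 4.1** (Closedness via SDF)

(i) *If every $\Theta_l$ has defect zero, then closedness of $K$ is decided by testing $2n$ LMI systems of polynomial size for feasibility.*

(ii) *Let $\mathbb F$ be any real number field. If $\operatorname{def}\Theta=0$, then $\mathrm{CL}^+(\Theta,\mathbb F)$ is solvable in polynomial time with an SDF oracle. If $\operatorname{def}\Theta<\infty$, then so is $\mathrm{CL}(\Theta,\mathbb F)$.*

(iii) *Conversely, SDF reduces in polynomial time to non-closedness of $K$ for one linear constraint over a spectraplex, with rational data.*

*Proof* (i) The dimension of a subspace of $\mathbb R^n$ is the number of indices $i$ for which it contains a vector $y$ with

$$y_1=\dots=y_{i-1}=0<y_i.\tag{4.1}$$

The set $C-C$ is a neighbourhood of $0$ in its span. So $\dim C$ is found by testing (4.1) with $y=x-x'$ and $x,x'\in C$, using (2.4). Elements of $K\cap(-K)$ vanish on $C$, so they are determined by their gradients. Another $n$ tests, using (2.5), give the dimension of that space. Now apply Theorem 3.1(ii).

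(ii) A *presentation* of a real number $\beta$ is a feasible rational LMI system in which the first variable necessarily equals $\beta$. By Lemma A.1, presented numbers may be used as coefficients in SDF queries. This includes the elements of $\mathbb F$, so the first assertion follows from (i).

For the second assertion, let $\nu:=\operatorname{def}\Theta$ and $\Theta\subset\mathbb R^s$. We first test (3.1), and may assume that it holds. Standard sets produce no missing rays. So consider an index $l$ with $\Theta_l=\Theta$, and let $x^TMx$ be the quadratic part of $g^l_0$.

With $n$ queries we test whether $Mx$ is constant on $C$. If it is not, then $M\succeq0$ implies that no $g_l(\cdot,v)$ is affine on $A$. In that case $D_l$ is closed.

Otherwise $Mx=\mu$ on $A$, and (2.4) supplies presentations of the entries of $\mu$. Replace $x^TMx$ by $\mu^Tx$ in $g^l_0$, which does not change it on $A$. Then $\Lambda_l\omega:=\sum_j\omega_jg^l_j$ is an affine function for each $\omega\in\mathbb R^{1+s}$. The subspace

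$$U_l:=\{\omega\mid\Lambda_l\omega\in C^\perp\}=\{\omega\mid\pm\Lambda_l\omega\in K\}$$

is described by an LMI system. The tests (4.1) find the pivots of its reduced echelon basis. Each basis vector is the only point of $U_l$ with its pivot coordinates, so its entries are presented.

Under the map $\omega\mapsto\Lambda_l\omega|_A$, the preimage of $D_l$ is $\widehat\Theta+U_l$. Since $D_l$ has at most $\nu$ missing rays, there are vectors $\omega^1,\dots,\omega^\nu$ with

$$\operatorname{cl}(\widehat\Theta+U_l)=\widehat\Theta+U_l+\operatorname{cone}\{\omega^1,\dots,\omega^\nu\}.\tag{4.2}$$

This is a fixed semialgebraic relation, defined over $\mathbb Q$, between a spanning set of $U_l$ and the $\omega^i$. Lemma A.1(ii) computes presentations of a solution.

By (3.3), $\Lambda_l(\widehat\Theta+U_l)\subseteq K$. So the condition of Theorem 3.1(iii) holds for $D_l$ exactly when $\Lambda_l\omega^i\in K$ for all $i$. This takes $\nu$ further queries.

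(iii) Consider a system $X\succeq0$, $\mathcal A(X)=b$. If it is feasible, it has a solution of trace at most $2^{2^L}$, with $L$ polynomial in the input length (Porkolab and Khachiyan, 1997). So its feasibility is equivalent to that of the bounded system

$$X\succeq0,\quad\operatorname{Tr}X\le1,\quad\mathcal A(X)=e_Lb,\quad e_0=\tfrac12,\quad e_i^2\le e_{i+1}\le1\quad(0\le i<L).$$

Write this system in standard form, and add a slack entry that makes the trace constant. After scaling and homogenizing the equations, the question is whether a linear map $\mathcal A'$ vanishes somewhere on a spectraplex.

On the spectraplex of the next order, put

$$T\begin{pmatrix}Y&u\\u^T&r\end{pmatrix}:=(\mathcal A'Y,u,r),$$

and use the constraint $\langle T(V),x\rangle\le0$. If the answer is no, then $T$ has no zero on this spectraplex, so its image generates a closed cone. If $Y$ is a solution, take $u\ne0$ in its range. The cone contains $(0,u,r)$ for every $r>0$, as one sees by using a large multiple of $Y$. It does not contain $(0,u,0)$. □

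**Procedure 1** Closedness test for $\mathrm{CL}(\Theta,\mathbb F)$ with $\operatorname{def}\Theta<\infty$

*Step 1.* Test (3.1). If it fails, report that $K$ is not closed.

*Step 2.* For each constraint over $\Theta$ that is affine on $A$, compute $U_l$ and solve (4.2).

*Step 3.* Report that $K$ is closed exactly when all the functions $\Lambda_l\omega^i$ satisfy (2.5).

## 5 Hardness of verifying closedness

We now show that the thresholds in Theorem 4.1(ii) are exact, unless $\mathrm{coNP}\subseteq\exists\mathbb R$.

**Theorem 5.1** (Hardness for every remaining set)

(i) **(Upper bound)** *For arbitrary spectrahedral uncertainty sets and data in a fixed real number field, closedness of $K$ is in $\forall\mathbb R$.*

(ii) **(Certain Hessians)** *If $\operatorname{def}\Theta=\infty$, then $\mathrm{CL}(\Theta,\mathbb F)$ is coNP-hard for some real number field $\mathbb F$, even for homogeneous linear constraints.*

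(iii) **(Uncertain Hessians)** *If $\operatorname{def}\Theta\ge1$, then $\mathrm{CL}^+(\Theta,\mathbb F)$ is $\forall\mathbb R$-complete for some real number field $\mathbb F$.*

*In (ii) and (iii), two uncertain constraints suffice: one over $\Theta$ and one over a fixed spectraplex.*

The proof needs three lemmas. Let $\operatorname{def}\Theta\ge1$, and choose $T:\mathbb R^s\to\mathbb R^m$ by Proposition 3.2(i). Put $D:=\operatorname{cone}T(\Theta)$, and let $\Gamma$ be the set of nonzero vectors on its missing rays.

We first give $D^*$ a strictly feasible description. Let $B(v)$ be the pencil of $\Theta$. By semidefinite duality, $x\in D^*$ exactly when $\langle T(v),x\rangle\equiv r+\operatorname{Tr}(YB(v))$ for some $r\ge0$ and $Y\succeq0$. Thus $D^*$ is a linear image of a cone $\{\zeta\mid\mathcal L(\zeta)\succeq0\}$ with $\mathcal L$ linear.

Restrict $\zeta$ to the span of this cone, and compress $\mathcal L$ to the range of its value at a relative interior point. Since $D^*$ has interior points, we can choose coordinates $\zeta=(x,w)$ and a point $(x_0,w_0)$ such that

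$$D^*=\{x\mid\exists w:\ \mathcal L(x,w)\succeq0\},\qquad\mathcal L(x_0,w_0)\succ0.$$

By the Tarski–Seidenberg principle, $\mathcal L$, $x_0$ and $w_0$ may be taken algebraic. Note that $x_0\in\operatorname{int}D^*$. Lemma 2.1(ii) gives

$$y\in\operatorname{cl}D\iff\langle y,x\rangle\equiv\operatorname{Tr}(X\mathcal L(x,w))\text{ for some }X\succeq0.\tag{5.1}$$

**Lemma 5.2** (From containment to closedness) *Let $Z:=\{z\mid p_i(z)\le0\ \forall i\}\ne\emptyset$ be defined by finitely many certain convex quadratic constraints with closed characteristic cone. Let $\Psi$ be a map into $\mathbb R^m$ such that $\langle y,\Psi(z)\rangle$ is a convex quadratic function of $z$ for each $y\in D$. Consider the following system in $(x,w,z)$:*

$$\begin{aligned}\langle T(v),\Psi(z)-x\rangle&\le0&&\forall v\in\Theta,\\-\operatorname{Tr}(X\mathcal L(x,w))&\le0&&\forall X\succeq0,\ \operatorname{Tr}X=1,\\p_i(z)&\le0&&\forall i.\end{aligned}\tag{5.2}$$

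*This system is feasible. Its characteristic cone $K$ is closed if and only if $\langle\gamma,\Psi(z)\rangle\le0$ for all $\gamma\in\Gamma$ and $z\in Z$.*

*Proof* Let $\mathcal B$ be the convex hull of the functions in the second line of (5.2) and the functions $\langle y,\Psi(z)-x\rangle$ with $y\in\operatorname{cl}D$ and $\langle y,x_0\rangle=1$. This set is compact. Within $\mathcal X:=\{(x,w,z)\mid z\in Z\}$, it defines the feasible set of (5.2). For $z\in Z$ and large $t$, all its members are negative at $(tx_0,tw_0,z)$. In particular, (5.2) is feasible.

*Sufficiency.* Let $h\in\operatorname{cl}K$. By Lemma 2.1(ii), there are $y\in\operatorname{cl}D$ and $X\succeq0$ with

$$h\le\langle y,\Psi(z)-x\rangle-\operatorname{Tr}(X\mathcal L(x,w))\quad\text{on }\mathcal X.$$

Write $y=y'+y''$ with $y'\in D$ and $y''\in\operatorname{cone}\Gamma$. By assumption, $\langle y'',\Psi\rangle\le0$ on $Z$. By (5.1), $\langle y'',x\rangle\equiv\operatorname{Tr}(X''\mathcal L(x,w))$ for some $X''\succeq0$. Hence

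$$h\le\langle y',\Psi(z)-x\rangle-\operatorname{Tr}((X+X'')\mathcal L(x,w))\quad\text{on }\mathcal X.$$

The right side is a nonnegative combination of constraints of (5.2). Lemma 2.1(i) gives $h=h_1+h_2$ with $h_1\in K$ and $h_2\le0$ on $\mathcal X$. The function $h_2$ depends only on $z$, and it lies in the closed characteristic cone of the $p_i$. So $h\in K$.

*Necessity.* Suppose that $\langle\gamma,\Psi(\bar z)\rangle>0$ with $\gamma\in\Gamma$ and $\bar z\in Z$. Let $\tau$ be the affine function tangent to the convex function $\langle\gamma,\Psi\rangle$ at $\bar z$. Then $h:=\tau(z)-\langle\gamma,x\rangle$ is nonpositive on the feasible set, so $h\in\operatorname{cl}K$.

If $h\in K$, there are $y\in D$, $X\succeq0$ and $\lambda_i\ge0$ such that, everywhere,

$$\tau(z)-\langle\gamma,x\rangle\le\langle y,\Psi(z)-x\rangle-\operatorname{Tr}(X\mathcal L(x,w))+\sum_i\lambda_ip_i(z).$$

The terms linear in $(x,w)$ must cancel, so $\gamma-y\in\operatorname{cl}D$ by (5.1). Since $\gamma$ spans an extreme ray, $y$ lies on that ray. Since the ray is missing, $y=0$. Therefore $\tau(\bar z)\le\sum_i\lambda_ip_i(\bar z)\le0$, a contradiction. □

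Next let $\psi$ be a Boolean formula in $N$ variables, in conjunctive normal form with three literals per clause. Let $\Pi$ be the polytope in the variables $z_i$ and $z_{ij}$, $i<j$, defined by

$$0\le z_i\le1,\qquad\max\{0,z_i+z_j-1\}\le z_{ij}\le\min\{z_i,z_j\},$$

together with the requirement that the literals ($z_i$ or $1-z_i$) of each clause sum to at least $1$. All these inequalities are strict at $z_i=\frac12$, $z_{ij}=\frac14$. Put

$$t:=\sum_i9^{-i}z_i,\qquad\rho:=\sum_i9^{-2i}z_i+2\sum_{i<j}9^{-i-j}z_{ij},\qquad\varepsilon:=9^{-2N}/24.$$

**Lemma 5.3** *On $\Pi$ we have $t,\rho\in[0,1]$ and $\rho\ge t^2$. Equality holds exactly at the integral points, which correspond to the satisfying assignments. If $\psi$ is unsatisfiable, then $\rho\ge t^2+2\varepsilon$ on $\Pi$.*

*Proof* Let $\mu_i:=\min\{z_i,1-z_i\}$. Then $z_i-z_i^2\ge\mu_i/2$. The two lower bounds on $z_{ij}$ give $z_{ij}-z_iz_j\ge-\mu_i$. Hence

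$$\rho-t^2\ge\sum_i9^{-2i}\mu_i\Big(\frac12-2\sum_{r\ge1}9^{-r}\Big)=\frac14\sum_i9^{-2i}\mu_i.$$

If all $\mu_i=0$, then $z_{ij}=z_iz_j$ and $\rho=t^2$. Each clause has a literal of value at least $\frac13$. So if all $\mu_i<\frac13$, rounding satisfies $\psi$. For unsatisfiable $\psi$, some $\mu_i\ge\frac13$, which gives the last assertion. □

Finally, consider the following problem.

(Q) Given rational affine functions $\ell_j$ on $\mathbb R^{2N}$, is there $a\in[-1,1]^N$ with $\ell_j(a,a_1^2,\dots,a_N^2)=0$ for all $j$?

Let $R:=1+\max_j|\ell_j(0,\dots,0,\frac12,\dots,\frac12)|$, and put

$$\Delta:=\{(a,b,\sigma)\mid a_i^2\le b_i\le1,\ |\ell_j(a,b)|\le\sigma\le R\ \ \forall i,j\},\qquad\varphi:=\sigma+\sum_i(b_i-a_i^2).$$

The set $\Delta$ is compact and convex. Its inequalities are strict at $a=0$, $b_i=\frac12$, $\sigma=R-\frac12$. The function $\varphi$ is concave and nonnegative on $\Delta$.

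**Lemma 5.4** *Problem (Q) is $\exists\mathbb R$-hard. It is solvable if and only if $\varphi$ has a zero in $\Delta$. Otherwise $\varphi>2^{-2^L}$ on $\Delta$, for an integer $L$ polynomial in the input length.*

*Proof* It is $\exists\mathbb R$-hard to decide whether quadratic polynomials have a common zero in the unit ball (Schaefer, 2013, Lemma 3.9). One slack variable turns the ball constraint into an equation. New variables for $(a_i+a_j)/2$ express all products through squares. This gives (Q).

The second assertion is immediate. The last is the bound of Jeronimo et al. (2013): a nonzero minimum of an integer quadratic over a compact connected set defined by integer quadratic inequalities is at most doubly exponentially small in a polynomial of the input length. □

*Proof of Theorem 5.1* (i) By (2.2), $K$ is not closed exactly when there is an affine $h$ for which both systems

$$\text{“}x\in C,\ h(x)>0\text{”}\qquad\text{and}\qquad\text{“}h\in K\text{”}$$

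are infeasible. By (2.4) and (2.5), these are LMI systems whose coefficients are affine in $h$. Replace each by Ramana's alternative, and express positive semidefiniteness by the existence of a factorization. This gives an existential sentence of polynomial length. A generator of the number field is specified by its minimal polynomial and an isolating interval.

(ii) Choose $T$ with infinitely many missing rays, and put

$$S:=\{\xi\mid\langle\gamma,\xi\rangle\le0\ \forall\gamma\in\Gamma\}.$$

This is a closed convex semialgebraic cone with interior points. Its polar is $\operatorname{cl}\operatorname{cone}\Gamma\subseteq\operatorname{cl}D$, in which every missing ray is extreme. So $S$ is not polyhedral.

Partition the boundary of $S$ into finitely many connected smooth manifolds. Those of dimension $m-1$ are open in the boundary, and their union is dense in it. If they were all flat, finitely many supporting hyperplanes would cover the boundary, and $S$ would be polyhedral. So at some boundary point, $S$ is locally the epigraph of a smooth convex function with nonzero Hessian.

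Taylor's formula now gives vectors $c_0,c_1,c_2$ and an integer $\kappa\ge1$ such that, for $|\theta|,|\eta|\le1/\kappa$,

$$\begin{aligned}\eta\ge\theta^2+\kappa|\theta|^3&\ \Longrightarrow\ c_0+\theta c_1+\eta c_2\in S,\\ \eta<\theta^2-\kappa|\theta|^3&\ \Longrightarrow\ c_0+\theta c_1+\eta c_2\notin S.\end{aligned}\tag{5.3}$$

By the Tarski–Seidenberg principle, the $c_i$ may be taken algebraic. Let $\mathbb F$ be generated by the entries of $T$, $\mathcal L$ and the $c_i$.

Given $\psi$, put $\delta:=\varepsilon/(2\kappa)$ and $Z:=\operatorname{cone}(\{1\}\times\Pi)$. This cone is described by the homogenized inequalities of $\Pi$. Let $\Psi$ be the linear map with

$$\Psi(1,z):=c_0+\delta\,t(z)\,c_1+\delta^2(\rho(z)-\varepsilon)\,c_2.$$

We have $\kappa|\delta t|^3<\delta^2\varepsilon$ on $\Pi$. So Lemma 5.3 and (5.3) give

$$\Psi(Z)\subseteq S\iff\psi\text{ is unsatisfiable}.\tag{5.4}$$

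By Lemma 5.2, the characteristic cone of (5.2) is closed exactly when $\psi$ is unsatisfiable. This system is homogeneous and linear, and it is constructed in polynomial time.

(iii) Let $\mathbb F$ be generated by the entries of $T$, $\mathcal L$ and $x_0$. Given an instance of (Q), let $Z$ consist of the points $(a,b,\sigma,e_0,\dots,e_L)$ with

$$(a,b,\sigma)\in\Delta,\qquad e_0\le\tfrac14,\qquad e_i^2\le e_{i+1}\le e_i\quad(0\le i<L).$$

This system has a Slater point: take the $e_i$ strictly decreasing in $(\frac18,\frac14)$. Define the convex quadratic function

$$q:=\tfrac12e_L-\varphi-\sum_{i<L}(e_{i+1}-e_i^2).$$

If (Q) is solvable, a zero of $\varphi$ and the values $e_i=4^{-2^i}$ give a point of $Z$ with $q>0$.

Conversely, let $q>0$ at a point of $Z$. Then $e_{i+1}-e_i^2<e_L/2\le e_{i+1}/2$, so $2e_{i+1}<(2e_i)^2$. Hence $\varphi<e_L/2<2^{-2^L}$, and (Q) is solvable by Lemma 5.4.

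Apply Lemma 5.2 with $\Psi:=q\,x_0$. This is allowed because $\langle y,x_0\rangle>0$ for all nonzero $y\in\operatorname{cl}D$. The cone $K$ is closed exactly when $q\le0$ on $Z$, that is, exactly when (Q) is unsolvable. Together with (i), this proves (iii). □

For correlation matrices, neither the number field nor the auxiliary spectraplex is needed.

**Corollary 5.5** (Three uncertain parameters) *Closedness of $K$ is coNP-hard for systems that consist of certain homogeneous linear constraints with rational data and the single uncertain constraint*

$$(1-v_1)x_1+(1-v_2)x_2+(1-v_3)x_3\le0\quad\forall v\in\mathcal E.$$

*Proof* Take $D$ from Proposition 3.2(iv). The constraint defines the polar cone $S$ of $D$, which is rationally isomorphic to the cone of positive semidefinite $2\times2$ matrices. The matrices $\left(\begin{smallmatrix}1&\theta\\\theta&\eta\end{smallmatrix}\right)$ show that (5.3) holds with rational $c_i$.

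Construct $Z$ and $\Psi$ as in (5.4), and add the certain constraints $z\in Z$ and $x\le\Psi(z)$. They confine $x$ to $P:=\Psi(Z)-\mathbb R^3_+$. Note that $-\mathbb R^3_+\subseteq S\cap P$.

If $\psi$ is unsatisfiable, then $P\subseteq S$ and the uncertain constraint is redundant. By (2.2), $K$ equals the closed characteristic cone of the certain constraints.

If $\psi$ is satisfiable, then $\operatorname{int}P$ meets both $S$ and its complement. So it contains a nonempty relatively open part of the boundary of $S$. All but three extreme rays of $\operatorname{cl}D$ are missing. We can therefore choose $\bar x\in S\cap\operatorname{int}P$ and $\gamma\in\Gamma$ with $\langle\gamma,\bar x\rangle=0$.

The function $\langle\gamma,x\rangle$ lies in $\operatorname{cl}K$. If it lay in $K$, there would be $y\in D$ with $\langle\gamma-y,x\rangle\le0$ on $P$. But $\langle\gamma-y,\bar x\rangle\ge0$ at the interior point $\bar x$. This forces $\gamma=y\in D$, a contradiction. □

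By Proposition 3.2(iii) and Theorem 4.1(ii), the corresponding problem for any fixed set with two parameters reduces to SDF. We finally let the uncertainty set vary.

**Theorem 5.6** (One linear constraint) *For a single linear constraint with rational data, whose uncertainty set is part of the input, closedness of $K$ is*

(i) *$\forall\mathbb R$-complete, even if the constraint is homogeneous and the pencil is block diagonal with blocks of order at most two;*

(ii) *coNP-hard, even if $n=2$ and the uncertainty set is the intersection of a Euclidean ball and a polyhedral cone.*

*Proof* (i) Given an instance of (Q), let $\hat\ell_j(\lambda,a,b)$ be the homogenization of $\ell_j$. Let $\Theta$ consist of the points $v=(\lambda,a,b,\sigma,u)$ such that, for all $i$ and $j$,

$$\begin{pmatrix}\lambda&a_i\\a_i&b_i-u_i\end{pmatrix}\succeq0,\quad u_i\ge0,\quad b_i\le\lambda,\quad|\hat\ell_j|\le\sigma\le R\lambda,\quad\lambda^2\le\sigma+\sum_iu_i.$$

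These conditions force $0\le\lambda\le R+N$, and they bound all other coordinates by multiples of $\lambda$. So $\Theta$ is compact. They are strict at $a=0$, $b_i=\lambda/2$, $u_i=\lambda/4$, $\sigma=(R-\frac12)\lambda$ for small $\lambda>0$.

Put $T(v):=(\lambda,a,b,\sigma)$. For $\lambda>0$, a point $\lambda(1,\zeta)$ belongs to $T(\Theta)$ exactly when $\zeta\in\Delta$ and $\lambda\le\varphi(\zeta)$. Therefore

$$\operatorname{cone}T(\Theta)=\operatorname{cone}\{(1,\zeta)\mid\zeta\in\Delta,\ \varphi(\zeta)>0\}.$$

The set $\{\zeta\in\Delta\mid\varphi(\zeta)>0\}$ is nonempty. By concavity it is convex and dense in $\Delta$. So the cone is closed exactly when $\varphi$ has no zero in $\Delta$. Now use the constraint $\langle T(v),x\rangle\le0$, Lemma 5.4 and Theorem 5.1(i).

(ii) We may assume that the all-zero assignment does not satisfy $\psi$. Let $\Theta$ consist of the points $v=(\lambda,z,u)$ with

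$$(\lambda,z)\in\operatorname{cone}(\{1\}\times\Pi),\qquad0\le u_i\le\min\{z_i,\lambda-z_i\},\qquad\|v\|^2\le\sum_iu_i.$$

The last inequality defines a ball. All inequalities are strict at $z_i=\lambda/2$, $z_{ij}=u_i=\lambda/4$ for small $\lambda>0$. Use the constraint $t(z)x_1+\rho(z)x_2-\lambda\le0$.

Let $\Pi^+$ be the set of non-integral points of $\Pi$. The quotients $z/\lambda$ for $0\ne v\in\Theta$ are exactly the points of $\Pi^+$. Hence $K$ is generated by the functions $\langle y,x\rangle-1$ with

$$y\in Y:=\operatorname{conv}\big(\{0\}\cup(t,\rho)(\Pi^+)\big).$$

If $\psi$ is unsatisfiable, then $\Pi^+=\Pi$. So $Y$ is compact and $K$ is closed.

A satisfying assignment gives a point $(\bar t,\bar t^2)\in\operatorname{cl}Y$ with $\bar t>0$. The affine function $\rho-2\bar tt+\bar t^2$ vanishes at this point. By Lemma 5.3 it is positive on $Y$. So $Y$ is not closed, and neither is $K$. □

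**Remark 5.7** For a homogeneous linear system, $K$ is closed exactly when the multiplier rule holds at $\bar x=0$. Indeed, if a linear function $h$ lies in $\operatorname{cl}K\setminus K$, then (2.3) fails at $0$ when all objectives equal $-h$. Thus Theorem 5.1(ii), Corollary 5.5 and Theorem 5.6(i) also apply to deciding whether the LMI conditions of Chuong et al. (2022) are necessary at a given point for all objectives.

## 6 Conclusion and perspectives

We have characterized closedness of the characteristic cone for uncertainty sets of defect zero, and for all compact, strictly feasible spectrahedra when the Hessians are certain. For standard sets and certain Hessians, one dimension formula determines whether the LMI conditions describe all robust weak Pareto solutions for all objectives. When one further spectrahedron is admitted, its defect determines whether closedness reduces to semidefinite feasibility or is hard over a suitable number field.

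Two questions remain. With certain Hessians and a fixed set of infinite defect, we have shown that the problem is coNP-hard and lies in $\forall\mathbb R$, but we have not found its exact class. We also do not know whether the number field and the auxiliary spectraplex in Theorem 5.1 can always be avoided, as they are in Corollary 5.5.

## Appendix: Exact computation with LMI systems

**Lemma A.1** (i) *An LMI system whose coefficients are given by presentations can be converted in polynomial time into a rational LMI system with the same solutions in the original variables.*

(ii) *Fix a semialgebraic set $\mathcal W\subseteq\mathbb R^a\times\mathbb R^b$ defined over $\mathbb Q$. Suppose we are given presentations of the coordinates of a point of $\mathbb R^a$ whose fibre in $\mathcal W$ is nonempty. Then presentations of a point of that fibre can be computed in polynomial time with an SDF oracle.*

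(iii) *Presentations of the elements of a fixed real number field can be computed in polynomial time.*

*Proof* (i) Write a presentation of $\beta$ as $A_0+yA_1+\sum_iw_iA_i'\succeq0$. The system

$$\lambda>0,\qquad\lambda A_0+yA_1+\sum_iw_iA_i'\succeq0$$

projects onto the open ray $\{(\lambda,\beta\lambda)\mid\lambda>0\}$. Differences of two points of this ray fill the line $\{(r,\beta r)\mid r\in\mathbb R\}$. So each product of $\beta$ with a variable can be replaced by a new variable and two copies of the system. Constant terms are products with a variable fixed at $1$.

(ii) By (i), sums, products and quotients of presented numbers are presented, since each is the unique solution of a linear equation. Signs are found by oracle queries.

Suppose that a polynomial $P$ of degree $d\ge1$ with presented coefficients has exactly one zero in an interval $[c,c']$ with presented endpoints. The moments $(m_0,\dots,m_{2d})$ of probability measures on $[c,c']$ are described by $m_0=1$ and two Hankel LMIs, whose coefficients are polynomials in $c$ and $c'$ (Krein and Nudel'man, 1977). The linear equation $\int P^2=0$ forces the measure to be concentrated at the zero. So the variable $m_1$ presents that zero.

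All real zeros of $P$ are found by induction on the degree. The zeros of $P'$ and Cauchy's root bound give intervals of monotonicity, and sign tests select those that contain a zero.

Now fix a cylindrical algebraic decomposition adapted to $\mathcal W$. A point of the fibre is obtained by a bounded number of field operations, sign tests and root extractions of bounded degree. Each step increases the size of the presentations polynomially. The number of steps is bounded, so the total size and time are polynomial.

(iii) By (ii), the elements of a fixed basis of the field over $\mathbb Q$ have presentations. Take rational linear combinations of them. □
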